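# A Doubly Exponential Lower Bound for the Coleman–Hulbert Algorithm for Convex Quadratic Programs with Simple Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of Coleman and Hulbert solves a strictly convex quadratic program with simple bounds by taking Newton-like steps on a piecewise quadratic dual. We show that, in exact arithmetic and from a suitably chosen starting point, it can need $2^{2^{\Omega(n)}}$ iterations merely to bring the violation of the bounds below a constant. Our programs and starting points have polynomial bit length, the solutions are strictly complementary, and the Hessians have condition number at most 2 after a diagonal scaling. The delay is produced by the rule that keeps the line search away from breakpoints. We also show that the algorithm converges with no nondegeneracy assumption.

**Keywords:** quadratic programming, simple bounds, affine scaling, exact line search, lower bounds

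## 1 Introduction

In this paper, we study how many iterations the algorithm of Coleman and Hulbert [4] can take on the problem

$$\min\ \tfrac12x^TAx+b^Tx,\qquad -1\le x\le 1, \tag{1}$$

where $A$ is symmetric positive definite of order $n$. The algorithm is an early member of a family of affine scaling Newton methods [5, 6, 7]. Its authors prove global and superlinear convergence under a nondegeneracy assumption and make no claim of polynomial time. They also report that it is attracted to infeasible complementary points and can be slow to leave them.

Earlier examples of slow behavior are mainly of two kinds. The first kind forces a long path, as Klee and Minty [9] do for the simplex method, Megiddo and Shub [11] for affine scaling trajectories, and Allamigeon et al. [1] for the central path. These paths have singly exponential length or curvature.

The second kind forces a long wait near a nonoptimal fixed point. Chen, Li, and So [3] obtain arbitrarily long waits for Bregman methods on convex problems by starting close enough to such a point. Du et al. [8] chain saddle points so that each wait lengthens the next, and we borrow this idea. Compounding delays give doubly exponential bounds for softmax policy gradient [10] and for learning in potential games [2], where the objectives are nonconvex. We have found no published lower bound for the algorithm of [4].

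We construct instances of (1) and starting points, of polynomial bit length, for which the first $2^{2^{\Omega(n)}}$ iterates all violate a bound by a fixed amount. On these instances the algorithm is far slower than enumerating all $3^n$ active sets. The construction works for every rational choice of the algorithm's two parameters.

The mechanism depends on the particular line search of [4]. While the iterates wait $T$ steps near one nonoptimal point, two variables come within $\exp(-\Omega(T^2))$ of each other. The line search later stops between their breakpoints, which leaves both variables that close to zero. They then need $\Omega(T^2)$ steps to recover.

Section 2 gives the example. Section 3 analyzes one wait. Section 4 follows the four steps between consecutive waits and proves the lower bound. Section 5 proves convergence, and Section 6 discusses what remains open.

### 1.1 The algorithm

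The algorithm minimizes

$$f(y)=\tfrac12y^TA^{-1}y+y^TA^{-1}b+\|y\|_1 .$$

The primal point belonging to $y$ is $x=-A^{-1}(y+b)$. If $y$ has no zero component, then $\nabla f=\operatorname{sign}(y)-x$. Given $c_1,c_2\in(0,1)$ and $Y=\operatorname{diag}(y)$, an iteration computes

$$\eta=\rho\|Y\nabla f\|_1+\sum_i\max(|x_i|-1,0),\qquad \theta=\frac{c_1\eta}{0.99+\eta},$$

$$R=\theta I+(1-\theta)\operatorname{diag}|\nabla f|,\qquad (|Y|A^{-1}+R)s=-|Y|\nabla f. \tag{2}$$

Here $1/\rho$ is the value of $\|Y\nabla f\|_1$ at the point where $x=\operatorname{sign}(-b)$.

A *breakpoint* is an $\alpha>0$ at which a component of $y+\alpha s$ vanishes. Let $\alpha^*$ minimize $f(y+\alpha s)$. If $\alpha^*$ is not a breakpoint, it is the step length. Otherwise the step length is

$$\beta+\tau(\alpha^*-\beta),\qquad \tau=\max(c_2,1-\theta/c_1), \tag{3}$$

where $\beta$ is the largest breakpoint below $\alpha^*$, or $0$ if there is none. The technical report prints "min" in the definition of $\tau$. We read this as a misprint, since it would make convergence only linear when $n=1$ and $y^*=0$.

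### 1.2 Notation

Superscripts on variables count iterations. The positive constants $c,C$, and those implied by $O(\cdot)$, depend only on $c_1$ and $c_2$ unless we say otherwise. We write $X\asymp X'$ if $cX'\le X\le CX'$.

The example uses an integer $Q\ge100$, fixed in Lemma 3.1, and a number $h$, the reciprocal of a sufficiently large integer. Both are independent of the dimension. The implied constants do not depend on $Q$ or $h$.

## 2 The example

In this section, we define the program and rewrite the iteration in scaled variables. We will have $\tau=c_2$ at every step considered. Put

$$G=\frac{1+\tau}2,\quad a=1+G,\quad \kappa=\frac aG,\quad t_*=\frac\tau G,\quad \chi=\frac1{t_*}-1,\quad t_\circ=\frac1{1+\chi/2}.$$

Then $\kappa>2$ and $\tau<t_*<t_\circ<1$. Given a number of *levels* $m$, put

$$K=h^{12},\quad \epsilon=h^Q,\quad N=1/\epsilon,\quad \zeta=h^{100Qm},\quad W_j=h^{17j},\quad \gamma_j=\frac1{1+W_j},$$

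$$\nu_j=\frac K{c_1}+\frac{0.99}{2c_1N\gamma_j},\qquad \frac1{\mu_{j+1}}=t_*-\tau K-(1-\tau)\nu_j\qquad(j\ge0). \tag{4}$$

Level $j$, for $1\le j\le m$, has six variables, each with a weight $w_i$.

| variable | $p_j$ | $q_j$ | $e_j$ | $e'_j$ | $u_j$ | $v_j$ |
|---|---|---|---|---|---|---|
| weight divided by $W_j$ | $\chi^{-2}$ | $h^2$ | $h^4$ | $h^{12}$ | $(1-\epsilon)h^{10}$ | $\epsilon h^{10}$ |

We call $u_j,v_j$ *twins*. We call $q_j,e_j,e_j'$ *brakes*, because they will keep the steps short. The number $\zeta$ is far smaller than any ratio of weights.

Let $z$ be the vector of all $6m$ variables, and define

$$\delta_j=v_j-u_j,\qquad \bar u_j=u_j+\epsilon\delta_j,\qquad \xi_1=1,\qquad \xi_{j+1}=\bar u_j-e_j .$$

Omitting the subscript $j$, define

$$\begin{aligned}
r&=\xi-(p-1)/\chi+(4+4h)h^{10}(\bar u-1), & B&=q-1+\xi,\\
B'&=e-q+\kappa B+\big(\tfrac{4-4h}a-\kappa\big)r, & B''&=e'-q+\kappa B+\big(\tfrac{4-8h}a-\kappa\big)r .
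\end{aligned}$$

Let $\Phi=\sum_jW_j\Phi_j$, where

$$\begin{aligned}
2\Phi_j={}&r^2+h^{10}\big(\gamma(\bar u-1)^2+\epsilon(1-\epsilon)\mu\delta^2\big)+h^2\big(aB^2-G(1-q)^2\big)\\
&+h^4\big(aB'^2-G(1-e)^2\big)+h^{12}\big(aB''^2-G(1-e')^2\big).
\end{aligned}$$

Write $g_i=w_i^{-1}\partial\Phi/\partial z_i$, and let $M$ be the Jacobian of $g$. Let $[j]$ denote any linear combination of $r_j,B_j,B_j',B_j''$ with coefficients $O(1)$, and let $[m+1]=0$. With $\omega=q-1+a(\xi-r)$, differentiation and the identity $a(\kappa-1)=\kappa$ give, on level $j$,

$$\begin{aligned}
g_p&=-\chi r+h^4[j],\\
g_q&=q-1+a\xi+h^2[j],\\
g_e&=e-1+(4-4h)r+\kappa\omega+h^{13}[j+1],\\
g_{e'}&=e'-1+(4-8h)r+\kappa\omega,\\
g_u&=\gamma(\bar u-1)+(4+4h)r-\epsilon\mu\delta+h^4[j]+h^7[j+1],\\
g_v&=g_u+\mu\delta .
\end{aligned}\tag{5}$$

Thus $M$ has bounded entries and couples only equal or adjacent levels. Since $w_iM_{ik}=w_kM_{ki}$,

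$$M_{ik}=O(\min(1,w_k/w_i)). \tag{6}$$

The diagonal entries are $1+O(h^2)$, except that $M_{vv}=\mu+O(\epsilon)$. The other entries in a column belonging to some $v_j$ are $O(\epsilon)$.

To obtain (1), replace each $z_i$ by $N$ copies $z_{ik}$ with mean $z_i$, and put $y_{ik}=w_iz_{ik}/N$. Thus $n=6Nm$. Define $A^{-1}$ and $A^{-1}b$ by requiring, up to an additive constant, that

$$\tfrac12y^TA^{-1}y+y^TA^{-1}b+\sum_{i,k}y_{ik}=K\Big(\Phi(z)+\sum_{i,k}\frac{w_iM_{ii}}{2N}(z_{ik}-z_i)^2\Big).$$

**Lemma 2.1** *This defines a positive definite matrix $A$, and some diagonal scaling of $A$ has condition number $1+O(h)$.*

**Proof:** The quadratic part of the right side is $K/2$ times

$$\sum_{i,k}\frac{w_iM_{ii}}Nz_{ik}^2+\sum_{i\ne i'}w_iM_{ii'}z_iz_{i'}.$$

For two coupled variables, the ratio of the smaller weight to the larger is $O(h^2)$. By (6), $w_iM_{ii'}=O(h\sqrt{w_iw_{i'}})$. Each row has at most 18 entries, so the second sum is $O(h)$ times the first. ∎

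We start with equal copies, and by symmetry they stay equal. Every copy of variable $i$ then has primal value $1-Kg_i$.

The iterates will visit points $Z_1,\dots,Z_m$ in turn. For $1\le j\le m+1$, define $Z_j$ as follows.

- On levels below $j$, the brakes are $0$, the twins are $1$, and $p=1+\chi$.
- On level $j$, the brakes and twins are $0$, and $p=1+\chi-\chi(4+4h)h^{10}$.
- On levels above $j$, all variables are $1$.

**Lemma 2.2** *At $Z_j$, the vector $g$ equals $G$ on the brakes of levels at most $j$, equals $-\gamma_j$ on the twins of level $j$, and vanishes elsewhere. The point $Z_{m+1}$ gives the solution, which is strictly complementary. Moreover, $\rho K=O(h^{-19})$.*

**Proof:** All forms $r,B,B',B''$ vanish at every $Z_j$, so (5) gives the first statement. At $Z_{m+1}$, each component has either $y>0$ and $x=1$, or $y=0$ and $x=1-KG$. This proves the second.

At the vertex $x=\operatorname{sign}(-b)$, the optimality of $x^*$ gives

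$$1/\rho=\|y\|_1-x^Ty\ge(Ax+b)^T(x-x^*)\ge(x-x^*)^TA(x-x^*).$$

Let $\mathbf 1$ be the indicator vector of the copies of $q_1$. Then $|\mathbf 1^T(x-x^*)|\ge NKG$ and $\mathbf 1^TA^{-1}\mathbf 1\asymp KN^2h^{-19}$. The Cauchy–Schwarz inequality gives $1/\rho\ge cKh^{19}$. ∎

### 2.1 The iteration in scaled variables

At every iterate considered, $z$ and $g$ will be bounded and some $g_i$ will be below $-c$. Hence $\eta\ge cNK$, which is large. It follows that $\tau=c_2$, that $\theta\asymp1$, and that

$$\nu:=\frac K\theta=\frac K{c_1}+\frac{0.99K}{c_1\eta}\asymp K .$$

At $Z_j$, for $j\le m$, we have $\eta=2NK\gamma_j$ and $\nu=\nu_j$.

With $t=\nu\alpha$, the step (2) becomes $z^+=z+td$, where $d_i=-\pi_iz_i$ and

$$\pi_i=\frac{g_i+\nu(Md)_i}{1+(\nu-K)|g_i|}\quad(z_i>0),\qquad
\nu\pi_i=\Pi_i:=\frac{2-Kg_i-K\nu(Md)_i}{2-\theta-(1-\theta)Kg_i}\quad(z_i<0). \tag{7}$$

The breakpoints are the positive numbers $1/\pi_i$. The slope of $f/K$ along the line is

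$$\sum_iw_id_i\,g_i(z+td)-\frac2K\sum_{z_i+td_i<0}w_id_i . \tag{8}$$

The next lemma compares the steps of two twins.

**Lemma 2.3** *If twins $u,v$ are both positive, then $\delta^+=(1-t\lambda)\delta$, where*

$$\lambda=\frac{\mu v+g_u+O(\nu|d_u|+\nu|(Md)_u|)}{1+\nu\mu v+(\nu-K)|g_v|}.$$

*If both are negative, then*

$$(\Pi_v-\Pi_u)\big(2-\theta-(1-\theta)Kg_u-K\mu u\big)=K\mu\delta\big((2-\theta)\Pi_v-1\big).$$

**Proof:** By (5), $g_v-g_u=\mu\delta$ and $(Md)_v-(Md)_u=\mu(d_v-d_u)$. Clear the denominators in (7) and subtract. In the positive case this gives

$$(d_v-d_u)\big(1+\nu\mu v+(\nu-K)|g_v|\big)=-\delta\big(\mu v+g_u+\nu(Md)_u\big)-(\nu-K)d_u(|g_v|-|g_u|),$$

and $\big||g_v|-|g_u|\big|\le\mu|\delta|$. In the negative case, substitute $\nu(d_v-d_u)=-\delta\Pi_v-u(\Pi_v-\Pi_u)$. ∎

## 3 Waiting near a nonoptimal point

In this section, we follow the iterates near $Z_j$ for a fixed $j\le m$. Variables without a subscript belong to level $j$.

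The *past* $\mathcal P$ consists of $p_\ell$ for $\ell\le j$ and $u_\ell$ for $\ell<j$. The *future* $\mathcal F$ consists of $p_\ell,q_\ell,e_\ell,e'_\ell,u_\ell$ for $\ell>j$. Put

$$\|\varphi\|_{\mathcal P}=\Big(\sum_{i\in\mathcal P}\frac{w_i}{W_j}\varphi_i^2\Big)^{1/2},\qquad \|\varphi\|_{\mathcal F}=\sum_{i\in\mathcal F}|\varphi_i|.$$

The weights vary geometrically, so $\sum_{i\in\mathcal P}|\varphi_i|=O(\|\varphi\|_{\mathcal P})$.

Let $L\ge h^{-1}\log(1/\zeta)$. We call a positive vector $z$ *ready for stage $j$ with depth $L$* if the following hold.

- **(R1)** $(1-G)^2/8\le q\le1$, and both $e$ and $e'/2$ equal $(1-t_\circ)h$ to within relative error $h^{1/2}$.
- **(R2)** $u=\exp(-L)$ and $h^{13}\le v/u\le h^{11}$.
- **(R3)** $\|z-Z_j\|_{\mathcal P}\le h^{5/4}$ and $\|z-Z_j\|_{\mathcal F}\le h^{3/4}$.
- **(R4)** The *old* brakes, those of levels below $j$, are at most $\zeta$. If $j>1$, then $h^{14}\le v_{j-1}\le1/2$.
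- **(R5)** $|\delta_\ell|\le\zeta$ for $\ell\ne j-1,j$, and $(-1)^{\ell-j-1}\delta_\ell>0$ for $\ell>j$.

As $u$ grows, it draws the future along a fixed vector $E$. Its $(p,q,e,e',u)$ components on level $j+1+i$ are

$$(-2h)^i\,\big(\chi/2,\ -a/2,\ -1+h,\ -1+2h,\ -1-h\big).$$

Put $\varphi=z-Z_j-uE$ on $\mathcal F$.

Call a step *regular* if $1/\pi_{e'}$ is the first breakpoint and also minimizes $f$ along the line. In that case $t=\tau/\pi_{e'}$.

**Lemma 3.1** *Let $z^0$ be ready for stage $j$ with depth $L$. The first irregular step starts at $z^T$, where $T\asymp L$. For $0\le k\le T$, the iterate $z^k$ is positive and satisfies:*

*(a) $q\asymp(1-\tau)^k$, $e\asymp hq$, $e'/e=2+O(h^{1/2})$, and the old brakes are $O(\zeta q)$;*

*(b) $u$ increases with $k$, $u=O(h^{-9}q)$, and $v/u$ is within a factor 2 of its initial value;*

*(c) $\|z-Z_j\|_{\mathcal P}=O(h^{5/4}q+h^{10}u)$ and $\|\varphi\|_{\mathcal F}=O(h^{3/4}q+h^2u)$;*

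*(d) $\delta_\ell=O(\zeta2^{-k}q)$ for $\ell\ne j-1,j$, while $|\delta_{j-1}|\le h^{-Q/4}2^{-k}q$ and $v_{j-1}\le1+h^{1/2}$.*

*At $z^T$ we have $u\asymp h^{-9}q$ and $1/\pi_{e'}<t<1/\pi_e$.*

**Proof:** We use induction on $k$. Assume that the earlier steps were regular, that they multiplied $u$ by at most 3, and that (a)–(d) hold so far. The numbered estimates below give away a positive power of $h$ wherever they use a constant from this hypothesis. For small $h$ their own constants are therefore independent of it.

*The parameters.* We have both $u\le3^k\exp(-L)$ and $u=O(h^{-9}(1-\tau)^k)$. Also $\|z-Z_j\|_1=O(h^{-Q/4}q)$, and every product $z_ig_i$ vanishes at $Z_j$. By Lemma 2.2, $\eta=2NK\gamma_j+O(NKh^{-Q/4}q)$. Since $g_u$ is close to $-1$, also $\eta\ge NK/2$. Hence

$$u\le\zeta^2,\qquad |\nu-\nu_j|\le h^2q. \tag{9}$$

*The direction.* Outside the variables $v_\ell$, the numbers $|z_ig_i|$ sum to $O(q+u)$. The variables $v_\ell$ enter the other rows with coefficients $O(\epsilon)$. By (7), both $d$ and $Md$ therefore have 1-norm $O(q+u)$ on those other rows. In particular, $\nu Md=O(h^3q)$ there.

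By (c) and (d), $\xi_\ell-1$ and $r_\ell$ are $O(hq)$ for $\ell\le j$. Furthermore, $[j]=O(q)$ and $[j+1]=O(q+u)$. Put $\pi^*=G/(1+(\nu_j-K)G)$. Equations (5) and (7) give

$$\begin{aligned}
\pi_i&=\pi^*+O(h^{3/4}q)\quad\text{for old brakes},& \pi_q&=\pi^*+q+O(h^{3/4}q),\\
\pi_e&=\pi^*+\kappa q+O(h^{3/4}q),& \pi_{e'}-\pi_e&=e'-e+O(h^{7/4}q),
\end{aligned}\tag{10}$$

$$\pi_u=-1+O(h^2+h^{3/4}q),\qquad \pi_v-\pi_u=O(u). \tag{11}$$

Every remaining $\pi_i$ is at most $Ch^{1/2}$. So the first two breakpoints are $1/\pi_{e'}<1/\pi_e$.

As in Lemma 2.1, the block of $M$ on $\mathcal P$ is $I+O(h)$ in the norm $\|\cdot\|_{\mathcal P}$. By (6), the current brakes contribute $O(h^2q)$ to $\|g\|_{\mathcal P}$, and the current twins contribute $O(h^{10}u)$. The old brakes and the gaps $\delta_\ell$, $\ell<j$, contribute less, by (a) and (d). Thus

$$\|d+\operatorname{diag}(Z_j)(z-Z_j)\|_{\mathcal P}=O\big(h\|z-Z_j\|_{\mathcal P}+h^2q+h^{10}u\big). \tag{12}$$

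For the future, define a matrix $D$ as follows. Given a vector $\psi$ on $\mathcal F$, put $\hat\xi_{j+1}=0$ and

$$\hat\xi_{\ell+1}=\psi_{u_\ell}-\psi_{e_\ell},\qquad \hat r_\ell=\hat\xi_\ell-\psi_{p_\ell}/\chi,\qquad \hat\omega_\ell=\psi_{q_\ell}+a\psi_{p_\ell}/\chi .$$

On each level, let $D\psi=(-\chi\hat\xi,\ a\hat\xi,\ 4\hat r+\kappa\hat\omega,\ 4\hat r+\kappa\hat\omega,\ 4\hat r)$. By (5), the block of $M$ on $\mathcal F$ is $I+D+O(h)$. Substitution in (5) also shows that the displacement $E$, with $\xi_{j+1}=1$, gives gradient $-E+O(h^2)$. Since actually $\xi_{j+1}=u-e+O(\epsilon u)$,

$$\|d-uE+(I+D)\varphi\|_{\mathcal F}=O\big(h^{1/2}\|\varphi\|_{\mathcal F}+h^{3/4}q+h^2u\big). \tag{13}$$

The vector $D\psi$ has all $\hat\omega_\ell=0$. Hence $D^2\psi$ also has all $\hat\xi_\ell=0$, and $D^3\psi$ also has all $\hat r_\ell=0$. So $D^4=0$. In the norm $\sum_{i=0}^3\vartheta^{-i}\|D^i\psi\|_{\mathcal F}$, the matrix $D$ has norm at most $\vartheta$. We take $\vartheta=(t_*-\tau)/4$. This norm is equivalent to $\|\cdot\|_{\mathcal F}$, uniformly in $m$.

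*The line search.* For $0\le t\le1/\pi_e$, divide the first sum in (8) by $-W_j$. The term of $q$ is then $\asymp h^2q$, and the term of $u$ is $\asymp h^{10}u$. The past contributes $O(h^{5/2}q^2+h^{20}u^2)$ and the future $O(h^{17}(q+u)^2)$. The other brakes and the variables $v_\ell$ contribute $O(h^5q+\epsilon u)$. Hence

$$-\sum_iw_id_i\,g_i(z+td)\asymp W_j(h^2q+h^{10}u). \tag{14}$$

At $1/\pi_{e'}$ the slope jumps by $2W_je'\pi_{e'}\asymp W_jhq$. At $1/\pi_e$ it jumps by $2W_jh^{-8}e\pi_e\asymp W_jh^{-7}q$. So the step is regular if $u\le ch^{-9}q$ and irregular if $u\ge Ch^{-9}q$. By (b), the second jump always makes the slope positive. An irregular step therefore ends strictly between these two breakpoints.

*The effect of a regular step.* Here $c\le t\le t_*+O(h)$ and $t=t_*+O(q+h)$. By (10), each brake of level at most $j$ is multiplied by a factor between $1-\tau$ and $\min(1-c,\,1-\tau+Cq)$. The ratio $e'/e$ is multiplied by $1+O(h^{3/4}q)$. Thus $\sum_kq^k=O(1)$, and (a) follows with constants independent of the hypothesis.

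By (11), $u$ is multiplied by a factor in $[1+c,3]$ and $v/u$ by $1+O(u)$. Regularity implies $u\le Ch^{-9}q$ before the step, so (b) holds after it.

Parts (a) and (b) have the following consequence. If $\vartheta'<1-\tau$ is a positive constant and

$$X^{k+1}\le(\vartheta'+Cq^k)X^k+\beta q^k+\beta'u^k,$$

then $X^k=O((X^0+\beta)q^k+\beta'u^k)$. On $\mathcal P$ the entries of $Z_j$ are $1$ or $1/t_*+O(h)$. Hence (11)–(13) give such recurrences for the past and the future, with $\vartheta'=1-(t_*+\tau)/2$. This proves (c).

For $\ell\ne j-1,j$, Lemma 2.3 gives $1-t\lambda_\ell=O(q+h^{1/2})$. Therefore

$$|1-t\lambda_\ell|\le\tfrac12(1-\tau)(1+Cq), \tag{15}$$

which yields the first part of (d). For $V=v_{j-1}$ we have

$$V^+=V\big(1+(t/t_*)(1-V)+O(h)\big),\qquad \lambda_{j-1}=V/t_*+O(h).$$

So $V$ stays below $1+O(h)$. It grows geometrically until it exceeds $1-(1-\tau)/4$, and it then stays above that value. By (R4), this takes $O(\log(1/h))$ steps, after which (15) holds for $\ell=j-1$ as well. Hence $|\delta_{j-1}|\le h^{-C}2^{-k}q$. We fix $Q\ge\max(100,4C)$, which completes the induction.

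Finally, $u/q$ starts at $\asymp\exp(-L)$, and each regular step multiplies it by a factor in $[1+c,C]$. The regular steps end when it is $\asymp h^{-9}$. Thus $T\asymp L$. ∎

We chose $\mu_{j+1}$ so that the limiting step length closes the gap between the next twins. The next lemma shows that this gap becomes extremely small but never vanishes.

**Lemma 3.2** *Regular steps preserve the strict sign of $\delta_\ell$ for every $\ell>j$. If $j<m$, then $\delta_{j+1}^T\le\exp(-cL^2)$.*

**Proof:** Put $t_j=\tau/\pi^*=t_*+\tau(\nu_j-K)$ and $\bar\lambda=\mu_\ell/(1+\nu_j\mu_\ell)$. Write

$$1-t\lambda_\ell=(1-t_j\bar\lambda)+(t_j-t)\bar\lambda-t(\lambda_\ell-\bar\lambda).$$

By (4), (9), (10), and Lemma 2.3,

$$\begin{aligned}
1-t_j\bar\lambda&=(1-\tau)(\nu_j-\nu_{\ell-1})\bar\lambda,\\
(t_j-t)\bar\lambda&=\frac{\kappa q}{G+\kappa q}+O(h^{3/4}q),\\
\lambda_\ell-\bar\lambda&=\mu_\ell(u_\ell-1)+g_{u_\ell}+O(h(q+u)).
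\end{aligned}$$

Suppose $\ell>j+1$. The first line is at least $c\epsilon W_m$, and the third is $O(h^{3/4}q+u)$. Since $u\le\zeta^2$, we get $1-t\lambda_\ell>0$.

Suppose $\ell=j+1$. The first line is now exactly zero. Up to errors $O(h^{3/4}(q+u))$, Lemma 3.1(c) gives $u_\ell-1=-u$ and $g_{u_\ell}=u$. Therefore

$$1-t\lambda_{j+1}=\frac{\kappa q}{G+\kappa q}+t\chi u+O(h^{3/4}(q+u))\asymp q+u .$$

It follows that $0<\delta_{j+1}^T\le\prod_{k<T}Ch^{-9}(1-\tau)^k\le\exp(-cL^2)$. ∎

## 4 The lower bound

In this section, we show that four more steps make the iterate ready for the next stage, with the depth squared up to a constant factor. Assume $j<m$. Let $\|\cdot\|'$ be the past norm of stage $j+1$ with $p_{j+1}$ omitted, and let $\|\cdot\|''$ be the future norm of stage $j+1$.

The first step removes the brakes, and the second is very long.

**Lemma 4.1** *The iterate $z^{T+2}$ has the following properties.*

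*(a) On level $j+1$, up to errors $O(h^2)$,*

$$\begin{aligned}
(p,q,e,e',u)&=\big(1+\chi/2,\ (1-G)/2,\ h,\ 2h,\ -h\big),\\
(g_p,g_q,g_e,g_{e'},g_u)&=\big(-\chi/2,\ a/2,\ 1-h,\ 1-2h,\ 1+h\big).
\end{aligned}$$

*(b) $\|z-Z_{j+1}\|'=O(h^{3/2})$ and $\|z-Z_{j+1}\|''=O(h)$.*

*(c) The brakes of levels at most $j$ have modulus $O(\zeta^2/K)$ and gradient $G+O(h)$. Also $h^{13}/4\le v_j\le4h^{11}$.*

*(d) $|\delta_\ell|\le\zeta^2$ for $\ell\ne j$, the signs in (R5) hold, and $0<\delta_{j+1}\le\exp(-cL^2)$.*

**Proof:** By Lemma 3.1 and (10), the step from $z^T$ has $t=1/G+O(h)$. It multiplies every brake of level at most $j$ by $O(q^T)$. Let $u$ be the new value of $u_j$. Then $q^T\asymp h^9u$, so these brakes now have modulus at most $u^2$. By (11)–(13),

$$\|z-Z_j\|_{\mathcal P}=O(h^{10}u),\qquad \|\varphi\|_{\mathcal F}=O(h^2u).$$

Each $\delta_\ell$ with $\ell\ne j$ has been multiplied by $1-1/\tau+O(h)$, which is negative.

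In the next step, (7) gives $d_i=O(u^2/K)$ for these brakes, whatever their signs. This is negligible even after multiplication by $1/K$ and any ratio of weights. So (11)–(13) remain valid with $h^9u$ in place of $q$, and

$$d_{u_j}=u(1+O(h^2)),\qquad \|d\|_{\mathcal P}=O(h^{10}u),\qquad \|d-uE\|_{\mathcal F}=O(h^2u).$$

Parametrize the line by $\sigma=td_{u_j}$, for $0\le\sigma\le1+h/2$, and divide (8) by $h^{10}W_jd_{u_j}$. By (5), the term of $u_j$ is $\sigma-1+O(h^7)$. The past contributes $O(h^{10})$, the future $O(h^7)$, and the remaining variables less.

The brakes of levels at most $j$ have their breakpoints at $\sigma=O(u)$. The only other breakpoints in this range are those of the twins of level $j+1$, at $\sigma=1-h+O(h^2)$. Their jumps total $O(h^{17}/K)=O(h^5)$. Hence the minimizer is $\sigma=1+O(h^5)$, and it is not a breakpoint.

The future has therefore moved to $Z_j+E+O(h^2)$. This gives (a) and the second part of (b). The past has error $O(h^{10})$ in its old norm, and $u_j=1+O(h^5)$. In the new norm these errors are $O(h^{10-17/2})$ and $O(h^{5-7/2})$, which completes (b).

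Since $t\asymp1/u$, part (c) follows from (5), (9), and (11). Each $\delta_\ell$ with $\ell\ne j$ changes sign again and grows by a factor $\asymp1/u\le\exp(L)$. Lemmas 3.1(d) and 3.2 now give (d). ∎

For the next two lemmas, variables without a subscript belong to level $j+1$. The third step is the one in which rule (3) turns a small gap into two small variables.

**Lemma 4.2** *Let $\delta=\delta_{j+1}^{T+2}$. At $z^{T+3}$ we have $-u\asymp v\asymp hK\delta$, and $u$ is the only negative variable. Every other variable changes by $O(K)$, and each $\delta_\ell$ with $\ell\ne j,j+1$ is multiplied by $1+O(K)$.*

**Proof:** The negative variables at $z^{T+2}$ are $u$, $v$, and some brakes of levels at most $j$. All are $O(h)$. Thus (7) gives $\nu\|d\|_\infty=O(h)$. It follows that $\pi_i=O(1)$ for the positive variables, while for the negative ones

$$\Pi_i=\frac2{2-\theta}-\frac{K\theta g_i}{(2-\theta)^2}+O(Kh).$$

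The negative brakes have $g_i=G+O(h)$, and the twins have $g_i=1+O(h)$. Since $G<1$, the breakpoints of these brakes come first. Lemma 2.3 gives $\Pi_v-\Pi_u\asymp K\delta$. So the next two breakpoints are $1/\pi_v<1/\pi_u$, and both are $\asymp K$.

We now estimate (8) for $t=O(K)$. Level $j+1$ enters $g_{u_j}$ with coefficients $O(h^7)$. The argument for (12) therefore gives

$$\|d\|'+\|g(z+td)\|'=O(h^{3/2}),\qquad \|d\|''=O(h). \tag{16}$$

So all variables other than $u$ together contribute $O(W_{j+1})$ to (8). This includes the jump of $v$, whose weight contains the factor $\epsilon$.

On the other hand, $d_u\asymp h/K$. Before its breakpoint, $u$ contributes at most $-cW_{j+1}h^{-13}$. Just after it, $u$ contributes at least $cW_{j+1}h^{-1}$. The minimizer is thus $1/\pi_u$, and (3) gives

$$t=\frac{1-\tau}{\pi_v}+\frac\tau{\pi_u},\qquad u^+=(1-\tau)\Big(1-\frac{\Pi_u}{\Pi_v}\Big)u,\qquad v^+=-\tau\Big(\frac{\Pi_v}{\Pi_u}-1\Big)v .$$

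This proves the claim about the twins. The negative brakes change sign and decrease in modulus. The positive variables are multiplied by $1+O(K)$, and by Lemma 2.3 so are the stated gaps. ∎

The fourth step brings $p$ to rest.

**Lemma 4.3** *The iterate $z^{T+4}$ is ready for stage $j+1$ with depth at least $cL^2$.*

**Proof:** At $z^{T+3}$ we have $\pi_u\asymp1/K$ and $d_u\asymp h\delta$, so the contribution of $u$ to (8) is negligible. Every other $\pi_i$ is at most $1+O(h)$. Hence there is no other breakpoint below $1-O(h)$. Estimate (16) holds again, now for $t\le1$.

Below $1-O(h)$, all terms of (8) except that of $p$ total $O(h^2W_{j+1})$. By (5) and Lemma 4.1,

$$d_p=\frac\chi2\Big(1+\frac\chi2\Big)+O(h^2),\qquad g_p(z+td)=-\frac\chi2+td_p+O(h^2).$$

Thus $t=t_\circ+O(h^2)$ and $p^+=1+\chi+O(h^2)$. Together with (16) and Lemma 4.1(b), this gives (R3). Next,

$$q^+=\frac{1-G}2\Big(1-\frac{at_\circ}2\Big)+O(h),\qquad e^+=(1-t_\circ)h+O(h^2),\qquad e'^+=2(1-t_\circ)h+O(h^2).$$

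Since $1-at_\circ/2>(1-G)/2$, condition (R1) holds.

We have $\pi_v=1+O(h)$, so $v^+\asymp hK\delta$, whereas $u^+\asymp h\delta$. This gives (R2) with depth at least $cL^2$, which exceeds $L$.

The step multiplies $v_j$ and the brakes of levels at most $j$ by factors $\asymp1$, which gives (R4). It multiplies each $\delta_\ell$ with $\ell\ne j,j+1$ by $1-t_\circ/t_*+O(h)<0$, which gives (R5). All variables are now positive. ∎

We can now prove the main result.

**Theorem 4.4** *Fix rational $c_1,c_2\in(0,1)$. There are an integer $N$ and a number $\epsilon_0>0$ such that, for every $m\ge1$, some instance of (1) with $n=6Nm$ and some starting point $y^0$ with no zero component have the following properties.*

*(a) $A$, $b$, and $y^0$ are rational, with total bit length polynomial in $n$.*

*(b) The solution is strictly complementary. The condition number of $A$ is $2^{O(n)}$, and it is at most 2 after a diagonal scaling.*

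*(c) In exact arithmetic, $\|x^k\|_\infty\ge1+\epsilon_0$ for all $k\le2^{2^m}$.*

**Proof:** Obtain $z^0$ from $Z_1$ by setting

$$q_1=(1-G)^2/8,\quad e_1=(1-t_\circ)h,\quad e_1'=2e_1,\quad u_1=\zeta^{1/h},\quad v_1=Ku_1,$$

and $v_\ell=1+(-1)^\ell\zeta$ for $\ell>1$. This point is ready for stage 1 with depth $L_1=h^{-1}\log(1/\zeta)$.

Since $h$ and $Q$ are fixed, each entry of $A^{-1}$, $A^{-1}b$, and $y^0$ has $O(m)$ bits. This proves (a). Part (b) follows from Lemmas 2.1 and 2.2, because the ratios of the weights are $2^{O(m)}$.

By Lemma 4.3, the algorithm passes through all $m$ stages, with depths satisfying $cL_{j+1}\ge(cL_j)^2$. We may take $c$ so small that stage $m$ lasts at least $cL_m$ steps. For small $h$ we have $cL_1\ge4$, and so $cL_m\ge2^{2^m}$.

At every iterate up to that time, either $g_{u_j}\le-1/2$ or $g_{p_{j+1}}\le-\chi/4$, where $j$ is the current stage. Since $x=1-Kg$, part (c) holds with $\epsilon_0=K\min(1/2,\chi/4)$. ∎

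In particular, the number of iterations can be exponential in a fixed positive power of the condition number of $A$.

## 5 Global convergence

The nondegeneracy assumption of [4] excludes points with $y_i=0$ and $|x_i|=1$ from an entire ball $\{\|y\|_1\le C\}$ that contains the iterates and $y^*$. Our example is nondegenerate at its solution, but we do not impose this much stronger condition.

In fact, that condition makes (1) easy. The section $y_i=0$ of the ball is connected, so $x_i$ cannot cross $\pm1$ on it. The section contains both $0$ and the point obtained from $y^*$ by zeroing its $i$th component. It follows that the active bounds at the solution are exactly those violated by the unconstrained minimizer.

In this section, we show that convergence needs no such condition. The proof follows Section 3 of [4], with a lower bound on $\theta$ taking the place of nondegeneracy. Constants here may depend on the run.

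**Theorem 5.1** *For every instance of (1), every $\rho>0$, and every $y^0$ with no zero component, the algorithm of Section 1.1 reaches or converges to the minimizer $y^*$ of $f$.*

**Proof:** Suppose not. Since $f$ decreases and is strongly convex, the iterates lie in a compact set that excludes $y^*$. The function $\eta$ is continuous and vanishes only at $y^*$, so $\theta$ is bounded away from zero.

Let $\sigma=\operatorname{sign}(y)$. By (2), $\|s\|_2\le\|A\|_2\|\nabla f\|_2$ and

$$s_i=-P_iy_i,\qquad P_i=\sigma_i(\nabla f+A^{-1}s)_i/R_{ii}.$$

The $P_i$ are bounded, so the breakpoints are bounded away from zero. The first quadratic piece along the line has its minimizer at $\alpha\ge1$. Hence the step lengths are bounded away from zero too.

Each step lowers $f$ by at least $\frac12\alpha^2s^TA^{-1}s$. Thus $\alpha s\to0$, $s\to0$, and $Y\nabla f\to0$. Each sign pattern contains at most one zero of $Y\nabla f$, so there are finitely many limit points. Since $\alpha s\to0$, the iterates converge to one of them, $\bar y\ne y^*$. Some index $j$ has $|\bar x_j|>1$, and hence $\bar y_j=0$.

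If $\sigma_j=\operatorname{sign}(\bar x_j)$ at a sufficiently late iterate, then $P_j<0$ and $|y_j|$ increases from then on, which is impossible. So eventually $\sigma_j=-\operatorname{sign}(\bar x_j)$.

Let $\bar\theta=\lim\theta^k$. The function $\psi(t)=t/(\bar\theta+(1-\bar\theta)|t|)$ is strictly increasing, and $P_i-\psi(1-\sigma_i\bar x_i)\to0$. At late iterates, therefore, $P_j>1$, and $P_i\ge P_j$ implies $|(\nabla f+A^{-1}s)_i|>2$. The slope just beyond the breakpoint $1/P_j$ is then at most

$$-\sum_i|s_i|\,|(\nabla f+A^{-1}s)_i|+2\sum_{P_i\ge P_j}|s_i|<0 .$$

So the step passes this breakpoint and $\sigma_j$ changes, a contradiction. ∎

## 6 Conclusions

The global convergence theorem of Coleman and Hulbert holds without its nondegeneracy assumption. In that generality, however, it cannot be supplemented by a polynomial iteration bound, or even by one of the form $2^{\mathrm{poly}}$ in the bit length of the data and the starting point. This remains so for strictly complementary programs whose Hessians are nearly diagonal after scaling, and for a fixed feasibility tolerance.

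The result is asymptotic. Its constants are very large, and it relies on exact symmetry between the twins, the exact relation (4), and a chosen starting point. It therefore does not conflict with the small iteration counts reported in [4]. We do not know whether a doubly exponential delay can occur from the center of the box or from a random starting point. We also do not know whether the worst case is larger than doubly exponential.
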